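\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\RE}{\operatorname{Re}}
\newcommand{\EE}{\mathbb{E}}

\title{\bf Output Feedback Synthesis for the Least Worst-Case Modal Energy under Negative Imaginary Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We solve a robust performance problem for a linear plant that is driven by white noise and coupled to an unknown strictly negative imaginary system with a known upper bound on its dc gain. The cost is the largest stationary energy that an unmodelled mode can acquire. Under two rank conditions on the noise, we find this cost exactly for every stabilizing linear time-invariant controller. Its infimum $\theta^*$ is the value of a semidefinite program, and controllers of at most the plant order approach it. Suppose also that the plant is detectable, that its control channel is square with relative degree one and no imaginary-axis zeros, and that a feedthrough condition holds. Then $\theta^*$ is determined by a Riccati equation and a Lyapunov equation, and it is a threshold for all causal feedback. If the ambient temperature of the unmodelled modes exceeds $\theta^*$, one linear controller heats none of the uncertainties. If it lies strictly between zero and $\theta^*$, one uncertainty is heated by every causal controller that keeps the plant bounded in mean square, even a nonlinear controller designed for that uncertainty.
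\end{abstract}

\section{Introduction}

A flexible structure with collocated force actuators and position sensors has a negative imaginary (NI) transfer function. So does the sum of the modes left out of its model \cite{PL}. The theorem of Lanzon and Petersen \cite{LP,LC} turns this fact into a design rule. If the nominal closed loop is NI and meets a dc gain condition, then no strictly negative imaginary (SNI) uncertainty can destabilize it. The rule is also necessary \cite{KZL}. Synthesis has therefore concentrated on making the closed loop NI.

For state feedback, this has been done with linear matrix inequalities (LMIs) \cite{PL}, with algebraic Riccati equations (AREs) \cite{MKPL} and by feedback equivalence \cite{SPV}. Sufficient conditions for output feedback were given in \cite{XLP,SL}. Dannatt and Petersen \cite{DP}, whose paper is our starting point, split the problem into a state feedback ARE and an output injection ARE, with solutions $P$ and $Z$. The coupling $\rho(ZP)<1$ is sufficient for an NI closed loop, and $\rho(ZP)\le1$ is necessary for a minimal SNI one.

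These results say that the unmodelled modes remain stable. They do not say how strongly the modes vibrate. A controller passes noise to them, and their own damping may be arbitrarily small. Robust performance under NI uncertainty has been cast as a structured singular value analysis problem \cite{SLPP}, and moment bounds for stochastic Hamiltonian loops appear in \cite{VP}. In structural control, MacMartin and Hall \cite{MH} used $H_\infty$ methods to optimize the power flow into an uncertain structure. We know of no exact synthesis result for the worst-case energy of the unmodelled modes.

This paper gives one. We measure energy per mode as a temperature, and assume two rank conditions on the noise.
\begin{enumerate}
\item For a given stabilizing linear controller, the worst temperature over uncertainties of every order is the larger of the ambient temperature and the peak ratio of closed-loop noise to closed-loop dissipation (Theorem~\ref{thm:analysis}).
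\item The infimum $\theta^*$ of this ratio is given by a state feedback LMI, an output injection LMI and a coupling condition. Controllers of the plant order suffice. No relative degree is assumed, and the case $\rho(ZP)=1$ is included (Theorem~\ref{thm:synthesis}).
\item Under further assumptions, chiefly a square control channel of relative degree one without imaginary-axis zeros, $\theta^*$ is the threshold ambient temperature for avoiding heating by any causal controller. This holds even if the controller is chosen after the uncertainty has been revealed (Theorem~\ref{thm:limit}). Above the threshold, a linear controller with added noise also preserves the equilibrium distribution of a class of nonlinear uncertainties (Theorem~\ref{thm:gibbs}).
\end{enumerate}
For these plants, then, neither an exact model of the neglected modes nor nonlinear or adaptive control lowers the threshold reached by robust NI design.

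Several ingredients are classical. At a fixed frequency, our ratio is the noise temperature of network theory \cite{HA}, and the covariance bound is a one-sided fluctuation--dissipation theorem \cite{BW,SDD}. The LMI variables are those of \cite{SGC}. The lower bound for causal controllers combines a Cram\'er--Rao argument with the splitting into past and future behind Arveson's distance formula \cite{Arv}. Its closest relative is the theorem that nonlinear controllers do not improve the $H_\infty$ performance of a fixed linear plant \cite{KP}.

All proofs are collected in the appendix.

\section{Notation}

Matrices are real unless stated otherwise. We write $M^*$ for the conjugate transpose, $M^\dagger$ for the pseudoinverse, $\rho(M)$ for the spectral radius, and $\He(M)=M+M^T$. For a rational matrix, $G^\sim(s)=G(-s)^T$. A star inside a symmetric matrix is a block fixed by symmetry. Expectation is $\EE$, the Euclidean norm is $|\cdot|$, and the $L^p$ norm of a function of time is $\|\cdot\|_p$. The infimum of the empty set is $\infty$.

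\section{Preliminaries}

\begin{definition}[Negative Imaginary]
For a square, proper, stable, real-rational $G$, put
\[
\Psi_G(\omega)=\frac{j\,(G(j\omega)-G(j\omega)^*)}{\omega},\qquad\omega>0 .
\]
We call $G$ NI if $\Psi_G(\omega)\ge0$ for all $\omega>0$, and SNI if $\Psi_G(\omega)>0$ for all $\omega>0$.
\end{definition}

The next two lemmas are quoted from the literature.

\begin{lemma}[NI Lemma and Stability Theorem \cite{LP,LC}]\label{lem:ni}
\leavevmode
\begin{enumerate}
\item If $(A,B,C,D)$ is a minimal realization of an NI system, then $D=D^T$, and some $Y>0$ satisfies $\He(AY)\le0$ and $B=-AYC^T$.
\item Let $T$ be NI and strictly proper, and let $\Delta$ be SNI. Their positive feedback interconnection is internally stable if and only if $\lambda_{\max}(\Delta(0)T(0))<1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Required Supply \cite{Wil}]\label{lem:supply}
Let $\dot q=Aq+B\nu$ be controllable. Let $s(q,\nu)$ be a quadratic form with $s(0,\nu)>0$ for $\nu\ne0$. Suppose $\int s\,dt\ge0$ along every trajectory starting at the origin. Then the infimum of $\int s\,dt$ over trajectories from the origin to $q$ is $q^TXq$, where $X$ is the maximal symmetric solution of the ARE
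\[
\min_\nu\{s(q,\nu)-2q^TX(Aq+B\nu)\}=0\quad\text{for all }q .
\]
The minimizing feedback places all closed-loop eigenvalues in the closed right half plane.
\end{lemma}

We also use a case of the non-strict projection lemma; see \cite{MHESH}.

\begin{lemma}[Projection]\label{lem:proj}
Let $\mathcal Q$ be a quadratic form, and let $\ell_1,\ell_2$ be linear maps such that $\xi\mapsto(\ell_1\xi,\ell_2\xi)$ is onto. If $\mathcal Q\le0$ on $\ker\ell_1$ and on $\ker\ell_2$, then some matrix $\Lambda$ satisfies $\mathcal Q(\xi)+2(\ell_1\xi)^T\Lambda(\ell_2\xi)\le0$ for all $\xi$.
\end{lemma}

The last lemma adds noise to the NI lemma and requires no minimality. For related solvability results see \cite{CALM}.

\begin{lemma}[NI Lemma with Noise]\label{lem:noise}
Let $T=C(sI-A)^{-1}B$ be square and $N=C(sI-A)^{-1}G$, and suppose both are stable. For $\theta>0$ put $\Phi=\Psi_T-\theta^{-1}NN^*$, and consider
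\begin{equation}\label{eq:cert}
\He(AY)+\theta^{-1}GG^T\le0,\qquad AYC^T+B=0,\qquad Y=Y^T .
\end{equation}
\begin{enumerate}
\item If \eqref{eq:cert} is solvable, then $\Phi(\omega)\ge0$ for all $\omega>0$.
\item If $A$ is Hurwitz, $\Phi(\omega)\ge0$ for all $\omega>0$, and $\det\Phi\not\equiv0$, then \eqref{eq:cert} has a solution $Y\ge0$.
\end{enumerate}
\end{lemma}

\section{Worst-case modal energy}

Consider the uncertain system
\begin{equation}\label{eq:plant}
\begin{aligned}
dx&=(Ax+B_1w)\,dt+B_2\,du+B_0\,dv,\qquad z=C_1x,\\
dy&=(C_2x+D_{21}w)\,dt+D_{20}\,dv,
\end{aligned}
\end{equation}
where $x\in\mathbb R^n$, $w,z\in\mathbb R^m$, and $v$ is a standard Wiener process. This is the plant of \cite{DP} with process and sensor noise. The control $u$ and the measurement $y$ are written in integrated form. Initial states are zero, except in Theorem~\ref{thm:gibbs}. A symmetric matrix $\Gamma$ bounds the dc gain of the uncertainty.

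\begin{definition}[Structure]
A structure at ambient temperature $\theta_a\ge0$ is a system of any finite order of the form
\begin{equation}\label{eq:structure}
d\eta=A_\Delta\eta\,dt-C_\Delta^T\,dz+\sqrt{\theta_a}\,B_\Delta\,de,\qquad w=C_\Delta\eta+Sz .
\end{equation}
Here $A_\Delta$ is Hurwitz, $\He(A_\Delta)=-B_\Delta B_\Delta^T$, $S=S^T\le\Gamma$, and $e$ is a standard Wiener process independent of $v$. The transfer function $\Delta(s)=S-sC_\Delta(sI-A_\Delta)^{-1}C_\Delta^T$ is required to be SNI. The realization need not be minimal.
\end{definition}

Every SNI system with $\Delta(0)\le\Gamma$ has such a realization. In Lemma~\ref{lem:ni}, choose the state $\xi$ so that $Y=I$, and put $\eta=\xi-C_\Delta^Tz$. For a mechanical system, $\frac12|\eta|^2$ is the kinetic energy plus the potential energy measured from the static deflection. A mode has two states, so $\EE\,\eta\eta^T\le\theta I$ bounds the mean energy of every mode by $\theta$.

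If $z$ is held constant, the stationary covariance of $\eta$ is $\theta_aI$. We say that a structure is \emph{heated} if $\limsup_{t\to\infty}\lambda_{\max}(\EE\,\eta\eta^T)>\theta_a$. The choice $\theta_a=0$ gives the usual noise-free uncertainty.

Replacing $w$ by $w-\Gamma z$ changes $A$ to $A+B_1\Gamma C_1$, changes $C_2$ to $C_2+D_{21}\Gamma C_1$, and changes $\Gamma$ to zero. \emph{We assume from now on that this has been done}, so that $S\le0$. All assumptions refer to the shifted plant. The assumptions on the noise are:
\begin{enumerate}[{A}1.]
\item $D_{20}$ has full row rank, and $\begin{bmatrix}A-sI&B_0\\C_2&D_{20}\end{bmatrix}$ has full row rank for all $s\in\mathbb C$;
\item $\begin{bmatrix}A-sI&B_0\\C_1&0\\C_2&D_{20}\end{bmatrix}$ has full row rank for $\RE s>0$.
\end{enumerate}
They hold, for example, if $C_1$ has full row rank and each state and sensor has its own noise source. They are generic when $\dim v>\dim z+\dim y$ and $m\le n$.

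A linear controller $K$ has the form
\begin{equation}\label{eq:controller}
dx_k=A_kx_k\,dt+B_k\,dy,\qquad du=C_kx_k\,dt+D\,dy .
\end{equation}
Put $A_D=A+B_2DC_2$, $B_D=B_1+B_2DD_{21}$ and $G_D=B_0+B_2DD_{20}$. The nominal closed loop has the matrices
\[
A_c=\begin{bmatrix}A_D&B_2C_k\\B_kC_2&A_k\end{bmatrix},\quad
B_c=\begin{bmatrix}B_D\\B_kD_{21}\end{bmatrix},\quad
G_c=\begin{bmatrix}G_D\\B_kD_{20}\end{bmatrix},\quad
C_c=\begin{bmatrix}C_1&0\end{bmatrix}.
\]
We call $K$ stabilizing if $A_c$ is Hurwitz. For such $K$, let $T=C_c(sI-A_c)^{-1}B_c$ and $N=C_c(sI-A_c)^{-1}G_c$, and define
\[
\theta(K)=\inf\{\theta>0:\ N(j\omega)N(j\omega)^*\le\theta\,\Psi_T(\omega)\ \text{for all }\omega>0\}.
\]
In particular, $T$ is NI whenever $\theta(K)$ is finite.

\begin{theorem}\label{thm:analysis}
Assume A2, and let $K$ be stabilizing and $\theta_a\ge0$. Then
\begin{equation}\label{eq:worst}
\sup\ \lim_{t\to\infty}\lambda_{\max}\big(\EE\,\eta\eta^T\big)
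=\sup\ \lim_{t\to\infty}\frac{\EE\,|w-\Delta(0)z|^2}{\tr(\Delta(0)-\Delta(\infty))}
=\max\{\theta_a,\theta(K)\}.
\end{equation}
The suprema are over all structures. They are read as $\infty$ if some interconnection is not asymptotically stable.
\end{theorem}

The middle expression is a normalized robust $H_2$ cost. It shows that the answer does not depend on the coordinates used for the uncertainty.

\section{Optimal dynamic output feedback}

Let $\theta^*$ be the infimum of $\theta(K)$ over stabilizing controllers of all orders. By Theorem~\ref{thm:analysis}, the infimum of the worst-case modal energy over these controllers is $\max\{\theta_a,\theta^*\}$. Consider the following conditions on $\theta>0$, symmetric $n\times n$ matrices $Y,X$, and matrices $U,V,D$.
\begin{enumerate}[(a)]
\item State feedback:
\[
\He(AY+B_2U)+\theta^{-1}G_DG_D^T\le0,\qquad(AY+B_2U)C_1^T+B_D=0 .
\]
\item Output injection:
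\[
\begin{bmatrix}
\He(XA+VC_2)&XB_1+VD_{21}-A_D^TC_1^T&XB_0+VD_{20}\\
\star&-\He(C_1B_D)&-C_1G_D\\
\star&\star&-\theta I
\end{bmatrix}\le0 .
\]
\item Coupling:
\[
\mathbf X=\begin{bmatrix}Y&I\\I&X\end{bmatrix}\ge0,\qquad
\ker\mathbf X\subseteq\ker\mathbf K,\quad\text{where }\mathbf K=\begin{bmatrix}U&DC_2\\D^TB_2^T&V^T\end{bmatrix}.
\]
\end{enumerate}
Condition (c) says that $\left[\begin{smallmatrix}\mathbf X&\mathbf K^T\\\mathbf K&tI\end{smallmatrix}\right]\ge0$ for some scalar $t$. After a Schur complement in (a), the conditions are therefore LMIs and linear equations jointly in all the unknowns, including $\theta$.

\begin{theorem}\label{thm:synthesis}
Assume A1 and A2.
\begin{enumerate}
\item If (a)--(c) hold, there is a stabilizing controller with feedthrough $D$, order at most $\rank(Y-X^{-1})\le n$, and $\theta(K)\le\theta$. For every structure with $\theta_a\le\theta$, the interconnection is asymptotically stable and
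\[
\EE\,\eta(t)\eta(t)^T\le\theta I,\qquad\EE\,x(t)x(t)^T\le\theta Y\qquad(t\ge0).
\]
\item Conversely, if a stabilizing controller of any order with feedthrough $D$ has $\theta(K)<\theta$, then (a)--(c) are solvable with this $D$.
\end{enumerate}
Hence $\theta^*$ is the infimum of $\theta$ subject to (a)--(c).
\end{theorem}

The proof constructs the controller. Fixing $D=0$ gives the corresponding result for strictly proper controllers.

\begin{remark}
Let $D=0$ and $R=\He(C_1B_1)>0$. Put $P=Y^{-1}$, $Z=X^{-1}$, $F=UP$ and $L=ZV$. With the noise terms deleted, (a) and (b) are the two AREs of \cite{DP} written as inequalities, and $\mathbf X\ge0$ is $\rho(ZP)\le1$. The kernel condition states what is needed when $\rho(ZP)=1$.

This boundary case cannot be discarded. Suppose $C_1B_1$, $C_1B_2$ and $D_{21}$ vanish, as they do for force inputs and position outputs. A zero diagonal block of a semidefinite matrix forces its whole row to vanish. Hence (a) and (b) give $YA^TC_1^T=B_1=ZA^TC_1^T$, and $\rho(ZP)=1$ whenever $B_1\neq0$.
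\end{remark}

\section{A limit for all causal controllers}

We now allow the controller to be nonlinear, time-varying, randomized and dependent on the structure. For a fixed structure, let $y^0$ be the measurement produced by \eqref{eq:plant} and \eqref{eq:structure} when $u=0$.

\begin{definition}[Admissible Control]
A continuous process $u$ with $u(0)=0$ is admissible if it is adapted to the filtration generated by $y^0$ and a random element independent of $(v,e)$, if $\EE|u(t)|^2$ is locally bounded, and if $\sup_t\EE|x(t)|^2<\infty$.
\end{definition}

The difference $y-y^0$ is a causal linear function of $u$. A causal feedback law that makes the loop well posed therefore produces a control adapted in this sense. We add two assumptions:
\begin{enumerate}[{A}1.]
\setcounter{enumi}{2}
\item $(C_2,A)$ is detectable, $C_1B_2$ is non-singular, and $\begin{bmatrix}A-j\omega I&B_2\\C_1&0\end{bmatrix}$ is non-singular for all real $\omega$;
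\item $R=\He(C_1B_1)$ is positive definite on $\ker D_{21}$.
\end{enumerate}
Assumption A4 holds if $R>0$ or if $D_{21}$ is non-singular. Both are assumed in \cite{DP}.

Put $E=B_2(C_1B_2)^{-1}$, $A_z=(I-EC_1)A$ and $\bar B_i=(I-EC_1)B_i$ for $i=0,1$. As in \cite{DP}, an ordered Schur decomposition gives a matrix $\Pi$ of full row rank with $\Pi A_z=A_+\Pi$, where $A_+$ carries exactly the eigenvalues of $A_z$ in $\RE s>0$. These matrices may be empty. Let $Y_\theta$ solve
\begin{equation}\label{eq:lyap}
\He(A_+Y_\theta)+\Pi Q_\theta\Pi^T=0,\qquad Q_\theta=\He(\bar B_1E^T)+\theta^{-1}\bar B_0\bar B_0^T .
\end{equation}
Define a subspace and a quadratic form by
\begin{align*}
\mathcal N&=\{(q,w,v):\ C_2q+D_{21}w+D_{20}v=0\},\\
\mathcal D_{\theta,X}(q,w,v)&=\theta|v|^2+2(C_1^Tw-Xq)^T(Aq+B_1w+B_0v).
\end{align*}
We say that $\theta>0$ \emph{passes the Riccati test} if:
\begin{enumerate}[(i)]
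\item $\theta|v|^2+2w^TC_1(B_1w+B_0v)>0$ for all nonzero $(0,w,v)\in\mathcal N$;
\item the ARE
\begin{equation}\label{eq:are}
\min_{(w,v):\,(q,w,v)\in\mathcal N}\mathcal D_{\theta,X}(q,w,v)=0\quad\text{for all }q
\end{equation}
has a solution $X>0$ with $Y_\theta>\Pi X^{-1}\Pi^T$.
\end{enumerate}

\begin{theorem}\label{thm:limit}
Assume A1--A4.
\begin{enumerate}
\item Every $\theta>\theta^*$ passes the Riccati test, and no $\theta<\theta^*$ does.
\item If $\theta_a>\theta^*$, one linear controller of order at most $n$ stabilizes the interconnection with every structure and heats none of them.
\item If $0<\theta_a<\theta^*$, there are a structure and a number $\delta>0$ such that every admissible control gives
\[
\limsup_{t\to\infty}\lambda_{\max}\big(\EE\,\eta(t)\eta(t)^T\big)\ge\theta_a+\delta .
\]
\end{enumerate}
\end{theorem}

The structure in part 3 acts like a transmission line that ends in a matched absorber. It sends thermal noise towards the plant and stores the returning wave in states that are unobservable from $w$.

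\begin{remark}
If $\Gamma>0$ before the shift, Theorems~\ref{thm:analysis} and \ref{thm:limit} remain true for the customary smaller class with $\Delta(\infty)\ge0$. Indeed, the structures used for the lower bounds can be given an arbitrarily small $C_\Delta$. For Theorem~\ref{thm:limit}, apply the result with $(w,z)$ rescaled to $(w/c,cz)$ for a small $c>0$. This changes neither $\theta^*$ nor the assumptions.
\end{remark}

A \emph{nonlinear structure} is obtained from \eqref{eq:structure} by replacing the energy $\frac12|\eta|^2$ with a smooth function $\mathcal H$:
\[
d\eta=A_\Delta\nabla\mathcal H(\eta)\,dt-C_\Delta^T\,dz+\sqrt{\theta_a}\,B_\Delta\,de,\qquad w=C_\Delta\nabla\mathcal H(\eta)+Sz .
\]
We require that $\mathcal H$ has a bounded Hessian and that $\exp(-\mathcal H/\theta_a)$ is integrable. When $z$ is held constant, the Gibbs density proportional to $\exp(-\mathcal H/\theta_a)$ is stationary.

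\begin{theorem}\label{thm:gibbs}
Assume A1--A3, and let $\theta_a>\theta^*$. There is one stabilizing linear controller, with an internal source of Gaussian noise, such that its interconnection with every nonlinear structure has a stationary solution in which $\eta$ has this Gibbs density.
\end{theorem}

\section{Illustrative example}

Let an actuator with a first-order lag apply a force $z$ to a structure. All that is known about the structure is that its static compliance is at most $\gamma>0$. Its displacement $w$ is measured:
\[
dz=-z\,dt+du+\sigma_1\,dv_1,\qquad dy=w\,dt+\sigma_2\,dv_2,\qquad\sigma_1,\sigma_2>0 .
\]
After the shift we have $C_2=\gamma$. Assumptions A1--A4 hold, and $\Pi$ is empty. Put $k=\gamma+X$ and $\lambda=w-Xq$. Eliminating $v_2$ and minimizing over $v_1$ reduces $\mathcal D_{\theta,X}$ to
\[
\frac{\theta}{\sigma_2^2}(kq+\lambda)^2-2\lambda q-\frac{\sigma_1^2}{\theta}\lambda^2 .
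\]
Condition (i) is $\theta>\sigma_1\sigma_2$, and \eqref{eq:are} is $\sigma_1^2k^2-2\theta k+\sigma_2^2=0$. The test asks for a root $k>\gamma$. Therefore
\[
\theta^*=\begin{cases}\sigma_1\sigma_2,&\gamma\le\sigma_2/\sigma_1,\\[2pt]
\tfrac12(\sigma_1^2\gamma+\sigma_2^2/\gamma),&\gamma>\sigma_2/\sigma_1 .\end{cases}
\]
As a check, the static law $du=D\,dy$ with $0<D<1/\gamma$ gives
\[
T(s)=\frac{D}{s+1-D\gamma},\qquad\theta(K)=\tfrac12\big(\sigma_1^2/D+\sigma_2^2D\big).
\]
The infimum over $D$ is $\theta^*$. All these gains pass the NI stability test, but their worst-case modal energies fill an unbounded interval. For $0<\theta_a<\theta^*$, some structure is heated by every admissible control.

\section{Conclusions}

Under A1 and A2, minimizing the worst-case energy of unmodelled NI modes over stabilizing linear controllers is a semidefinite program. It keeps the division into state feedback and output injection found in \cite{DP}. Under A1--A4, its value is also the threshold for avoiding heating by arbitrary causal control with an exact model.

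Theorem~\ref{thm:limit} identifies this threshold only. It does not give the least achievable temperature for a known structure when $\theta_a<\theta^*$. That value, and the extension of the theorem to control channels of higher relative degree, are left open.

\section{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
Choose coordinates $(\xi_0,\xi_1,\xi_2)$ with $\xi_1=\ell_1\xi$ and $\xi_2=\ell_2\xi$. Let $(Q_{ik})$ be the matrix of $-\mathcal Q$. Its principal submatrices with indices $\{0,1\}$ and $\{0,2\}$ are positive semidefinite. Choose $\Lambda$ so that the $(1,2)$ block becomes $Q_{10}Q_{00}^\dagger Q_{02}$. The ranges of $Q_{01}$ and $Q_{02}$ lie in that of $Q_{00}$. The generalized Schur complement of $Q_{00}$ is now block diagonal and positive semidefinite, so the whole matrix is positive semidefinite.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
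1) The equation in \eqref{eq:cert} gives $T=CYC^T-sH$, where $H=C(sI-A)^{-1}YC^T$. Hence
\[
\Psi_T=H+H^*=-C(j\omega I-A)^{-1}\He(AY)(j\omega I-A)^{-*}C^T\ge\theta^{-1}NN^* .
\]
This holds when $j\omega$ is not an eigenvalue of $A$, and then everywhere by continuity.

2) Letting $\omega\to0$ in $\omega\Psi_T\ge0$ shows that the traceless matrix $j(T(0)-T(0)^T)$ is positive semidefinite. So $T(0)$ is symmetric, and $\Psi_T=H+H^*$ with
\[
H=(T(0)-T)/s=-C(sI-A)^{-1}A^{-1}B .
\]
Let $\Sigma_0$ be the controllability Gramian of $(A,G)$. Then $\Phi$ is the restriction to the imaginary axis of $H_1+H_1^\sim$, where
\begin{equation}\label{eq:H1}
H_1=C(sI-A)^{-1}\tilde B,\qquad\tilde B=-A^{-1}B-\theta^{-1}\Sigma_0C^T .
\end{equation}
By spectral factorization \cite{You}, $H_1+H_1^\sim=WW^\sim$ for a square, stable, strictly proper $W$ that is non-singular in $\RE s>0$. Let $\varphi$ be its impulse response.

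Consider the linear map $L\mapsto\int_0^\infty e^{At}L\varphi(t)^Tdt$. In a Schur basis of $A$ it is block triangular, and its diagonal blocks are right multiplication by $W(-\lambda_i)^T$, where $\lambda_i$ are the eigenvalues of $A$. It is therefore invertible. Choose the real $L$ whose image is $\tilde B$, and put $W_1=C(sI-A)^{-1}L$.

The stable part of $W_1W^\sim$ is then $H_1$, which is also the stable part of $WW^\sim$. So $(W_1-W)W^\sim$ has no pole in $\RE s<0$. Since $W^\sim$ has an analytic inverse there, the stable and strictly proper matrix $W_1-W$ is zero. Thus $\varphi(t)=Ce^{At}L$, and the Gramian $Y_1$ of $(A,L)$ satisfies $Y_1C^T=\tilde B$. The matrix $Y=Y_1+\theta^{-1}\Sigma_0\ge0$ solves \eqref{eq:cert}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:analysis}]
We have $w-\Delta(0)z=C_\Delta\eta$ and $\Delta(0)-\Delta(\infty)=C_\Delta C_\Delta^T$. So the second supremum in \eqref{eq:worst} is at most the first. We bound the first from above and the second from below.

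\emph{A covariance bound.} Suppose $Y_c\ge0$ solves \eqref{eq:cert} for $(A_c,B_c,C_c,G_c)$, with $\theta\ge\theta_a$. For a given structure, put
\[
Y_S=Y_c^{1/2}\big(I-Y_c^{1/2}C_c^TSC_cY_c^{1/2}\big)^{-1}Y_c^{1/2},\qquad
\mathcal L=\begin{bmatrix}I\\-C_\Delta^TC_c\end{bmatrix}.
\]
Since $S\le0$, we have $0\le Y_S\le Y_c$. Since $B_c=-A_cY_cC_c^T$, we have $(A_c+B_cSC_c)Y_S=A_cY_c$.

Let $\mathbf A$ be the state matrix and $\mathbf Q$ the noise intensity of the interconnection, with state $(x,x_k,\eta)$. With $\mathbf Y=\diag(Y_S,I)$, substitution gives
\begin{equation}\label{eq:total}
\mathbf{AY}=\mathcal LA_cY_c\mathcal L^T+\diag(0,A_\Delta),\qquad
\mathbf Q=\mathcal LG_cG_c^T\mathcal L^T+\diag(0,\theta_aB_\Delta B_\Delta^T).
\end{equation}
Hence $\theta\He(\mathbf{AY})+\mathbf Q\le0$. Integrating, the state covariance satisfies
\begin{equation}\label{eq:cov}
\int_0^te^{\mathbf As}\mathbf Qe^{\mathbf A^Ts}ds\le\theta\mathbf Y\le\theta\diag(Y_c,I)\qquad(t\ge0).
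\end{equation}
This step does not use stability.

\emph{Upper bound.} Let $\theta>\theta_1>\max\{\theta_a,\theta(K)\}$. By A2, the open-loop transfer matrix from the noise to $(z,y)$ has full row normal rank. The matrix $N$ is obtained from it by left multiplication with a rational matrix of the form $[\,I\ \ \ast\,]$, so $N$ has full row normal rank too. Also $\Psi_T-\theta^{-1}NN^*\ge(\theta_1^{-1}-\theta^{-1})NN^*$. Lemma~\ref{lem:noise} therefore supplies $Y_c$.

Now $T$ is NI, $T(0)=C_cY_cC_c^T\ge0$ and $\Delta(0)\le0$. By Lemma~\ref{lem:ni}, and because $A_c$ and $A_\Delta$ are Hurwitz, $\mathbf A$ is Hurwitz. By \eqref{eq:cov}, the first supremum is at most $\theta$.

\emph{Lower bound.} Let the second supremum be $\mu<\infty$, so that every interconnection is stable. Fix $\omega_0>0$, $\kappa>0$ and a unit vector $c\in\mathbb C^m$. Take $S=0$ and
\[
A_\Delta=\diag\left(\begin{bmatrix}-\epsilon^2\kappa&-\omega_0\\\omega_0&-\epsilon^2\kappa\end{bmatrix},-I_m\right),\qquad
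C_\Delta=\begin{bmatrix}\epsilon\sqrt2\RE c&-\epsilon\sqrt2\operatorname{Im}c&\epsilon^2I_m\end{bmatrix}.
\]
The last block makes $\Delta$ SNI. The unit vector $f=(1,-j,0)^T/\sqrt2$ satisfies $C_\Delta f=\epsilon c$.

Put $M_\epsilon(s)=sI-A_\Delta+sC_\Delta^TT(s)C_\Delta$. The characteristic polynomial of the interconnection is $\det(sI-A_c)\det M_\epsilon(s)$. The matrix $M_0(j\omega_0)$ is normal, and $f$ spans its kernel. At $s=j\omega_0+\epsilon^2\sigma$, we have $M_\epsilon(s)=M_0(j\omega_0)+O(\epsilon^2)$ and
\[
f^*M_\epsilon(s)f=\epsilon^2(\sigma+k)+o(\epsilon^2),\qquad k=\kappa+j\omega_0c^*T(j\omega_0)c ,
\]
locally uniformly in $\sigma$. A Schur complement shows that $\epsilon^{-2}\det M_\epsilon$ tends to a nonzero multiple of $\sigma+k$. It also shows that $\epsilon^2M_\epsilon^{-1}\to ff^*/(\sigma+k)$ for $\sigma\ne-k$.

If $\RE k<0$, Hurwitz's theorem gives an unstable pole for small $\epsilon$. So $2\RE k=2\kappa+\omega_0^2c^*\Psi_T(\omega_0)c\ge0$ for every $\kappa>0$. Hence $\Psi_T\ge0$ and $\RE k>0$.

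The stationary variance of $w$ is
\[
\frac1\pi\int_0^\infty\tr\Big[C_\Delta M_\epsilon^{-1}\big(\omega^2C_\Delta^TNN^*C_\Delta+\theta_aB_\Delta B_\Delta^T\big)M_\epsilon^{-*}C_\Delta^T\Big]d\omega .
\]
Here $B_\Delta B_\Delta^T\ge2\epsilon^2\kappa ff^*$, and $\tr C_\Delta C_\Delta^T=2\epsilon^2+m\epsilon^4$. Divide by this trace, substitute $\omega=\omega_0+\epsilon^2\nu$, and apply Fatou's lemma. This gives
\[
\mu\ge\frac1{2\pi}\int_{-\infty}^\infty\frac{\omega_0^2|N(j\omega_0)^*c|^2+2\kappa\theta_a}{|j\nu+k|^2}\,d\nu
=\frac{\omega_0^2|N(j\omega_0)^*c|^2+2\kappa\theta_a}{\omega_0^2c^*\Psi_T(\omega_0)c+2\kappa}.
\]
Letting $\kappa\to\infty$ gives $\mu\ge\theta_a$. Clearing the denominator and letting $\kappa\to0$ gives $NN^*\le\mu\Psi_T$. Hence $\mu\ge\theta(K)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:synthesis}]
Replace $(A,B_1,B_0)$ by $(A_D,B_D,G_D)$, replace $U$ by $U-DC_2Y$, and replace $V$ by $V-XB_2D$. This preserves A1, A2 and (a)--(c), and reduces the theorem to the case $D=0$.

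\emph{Three quadratic forms.} For any square matrix $M$, the pair of conditions $\He(M)+\theta^{-1}GG^T\le0$ and $MC^T+B=0$ is equivalent to
\begin{equation}\label{eq:form}
2(p+C^Ta)^T(Mp-Ba)+\theta^{-1}|G^T(p+C^Ta)|^2\le0\quad\text{for all }p,a .
\end{equation}
To see this, use $p+C^Ta$ and $a$ as variables. The expression is then affine in $a$. In particular, (a) is equivalent to
\begin{equation}\label{eq:a}
2(p+C_1^Ta)^T\big((AY+B_2U)p-B_1a\big)+\theta^{-1}|B_0^T(p+C_1^Ta)|^2\le0 .
\end{equation}
The inequality $\mathbf X\ge0$ forces $X>0$. Put $Z=X^{-1}$ and $L=ZV$. Evaluating (b) at $(Zp,-a,v)$ and maximizing over $v$ shows that (b) is equivalent to
\begin{equation}\label{eq:b}
\begin{aligned}
&2p^T\big((A+LC_2)Zp-(B_1+LD_{21})a\big)+2a^TC_1(AZp-B_1a)\\
&\qquad+\theta^{-1}|(B_0+LD_{20})^Tp+B_0^TC_1^Ta|^2\le0 .
\end{aligned}
\end{equation}
Condition (c) is equivalent to
\begin{equation}\label{eq:c}
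Y\ge Z>0,\qquad\ker(Y-Z)\subseteq\ker U\cap\ker L^T .
\end{equation}

Now take any controller with $D=0$, and matrices related by
\begin{equation}\label{eq:param}
Y_c=\begin{bmatrix}Y&\Theta Y_k\\Y_k\Theta^T&Y_k\end{bmatrix},\quad
Z=Y-\Theta Y_k\Theta^T,\quad U=C_kY_k\Theta^T,\quad L=-\Theta B_k .
\end{equation}
Let $\Omega(p,p_k,a)$ be the left side of \eqref{eq:form} for $(M,B,C,G)=(A_cY_c,B_c,C_c,G_c)$, with $(p,p_k)$ in place of $p$. On the subspace $p_k=0$, it is the form \eqref{eq:a}. On the subspace $p_k=-\Theta^Tp$, we have $Y_c(p,p_k)=(Zp,0)$, and $\Omega$ is the form \eqref{eq:b}.

\emph{Necessity.} If $\theta(K)<\theta$, then Lemma~\ref{lem:noise} gives $Y_c\ge0$ with $\Omega\le0$, as in the previous proof. Write $Y_c$ as in \eqref{eq:param}, with $\Theta=(Y_c)_{12}Y_k^\dagger$. Then \eqref{eq:a} and \eqref{eq:b} hold, and $Y\ge Z\ge0$. Moreover $(Y-Z)p=0$ implies $\Theta^Tp=0$, which gives the inclusion in \eqref{eq:c}.

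It remains to show $Z>0$. Setting $a=0$ in \eqref{eq:b} gives
\[
\He((A+LC_2)Z)+\theta^{-1}(B_0+LD_{20})(B_0+LD_{20})^T\le0 .
\]
So $\ker Z$ is annihilated by $(B_0+LD_{20})^T$ and is invariant under $(A+LC_2)^T$. By A1, the pair $(A+LC_2,B_0+LD_{20})$ is controllable. Hence $\ker Z=\{0\}$.

\emph{Sufficiency.} Factor $Y-Z=\Theta\Theta^T$ with $\Theta$ of full column rank, and take $Y_k=I$. By \eqref{eq:c}, the matrices $C_k=U(\Theta^T)^\dagger$ and $B_k=-\Theta^\dagger L$ satisfy \eqref{eq:param}. Also $Y_c>0$, because $Z>0$.

The remaining unknown $A_k$ enters $\Omega$ only through the term $2p_k^TA_k(\Theta^Tp+p_k)$. The map $(p,p_k,a)\mapsto(p_k,\Theta^Tp+p_k)$ is onto. By \eqref{eq:a}, \eqref{eq:b} and Lemma~\ref{lem:proj}, some $A_k$ makes $\Omega\le0$. Thus $Y_c$ solves \eqref{eq:cert} for the closed loop. This gives \eqref{eq:cov}, and hence both covariance bounds. It also gives
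\begin{equation}\label{eq:gram}
\int_0^\infty e^{A_ct}G_cG_c^Te^{A_c^Tt}dt\le\theta Y_c .
\end{equation}

Restrict the controller to the controllable subspace of $(A_k,B_k)$. This changes neither $T$ and $N$ nor any trajectory starting from zero. The restricted pair $(A_c,G_c)$ is controllable. Indeed, let $(p,p_k)$ be a left eigenvector of $A_c$ that annihilates $G_c$. By A1, $p=0$ and $p_k^*B_k=0$. Controllability of $(A_k,B_k)$ then gives $p_k=0$.

By \eqref{eq:gram}, this controllable pair has a finite Gramian, so the restricted $A_c$ is Hurwitz. Part 1 of Lemma~\ref{lem:noise} gives $\theta(K)\le\theta$. Theorem~\ref{thm:analysis} gives stability with every structure.
\end{proof}

Theorem~\ref{thm:limit} follows from three lemmas, in which A1--A4 are assumed. A \emph{silent trajectory} is a solution, on some interval $[-\ell,0]$, of
\[
\dot q=Aq+B_1\bar w+B_0\bar v,\qquad q(-\ell)=0,\qquad(q,\bar w,\bar v)\in\mathcal N,
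\]
with $\bar w,\bar v\in L^2$. Let $\mathrm P(\theta)$ be the statement that
\begin{equation}\label{eq:P}
\mathcal S_\theta:=\int_{-\ell}^0\big(\theta|\bar v|^2+2\bar w^TC_1\dot q\big)dt\ \ge\ 2p_0^T\Pi q(0)-p_0^TY_\theta p_0
\end{equation}
for every silent trajectory and every vector $p_0$.

\begin{lemma}\label{lem:heat}
If $\theta>0$ and $\mathrm P(\theta)$ fails, then the conclusion of part 3 of Theorem~\ref{thm:limit} holds for $\theta_a=\theta$.
\end{lemma}

\begin{proof}
Fix a silent trajectory and a vector $p_0$ for which the right side of \eqref{eq:P} exceeds the left side by some $g>0$. Put $J=\Pi E$. We may assume that $\bar w$ is smooth, with $\bar w(-\ell)=0$ and $\bar w(0)=J^Tp_0$. To arrange this, write $\bar v=v'-D_{20}^\dagger(C_2q+D_{21}\bar w)$ with $D_{20}v'=0$. Keep $v'$ fixed and approximate $\bar w$ in $L^2$. Both sides of \eqref{eq:P} vary continuously.

\emph{Step 1: the structure.} Let $A_s$ be Hurwitz with $\He(A_s)+B_sB_s^T=0$. The pair $(A_s,B_s)$ will be chosen in Step 4. Take $S=0$ and
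\[
A_\Delta=\begin{bmatrix}-I&0\\-\sqrt2B_s&A_s\end{bmatrix},\qquad
B_\Delta=\begin{bmatrix}\sqrt2I\\B_s\end{bmatrix},\qquad C_\Delta=\begin{bmatrix}I&0\end{bmatrix}.
\]
This is a structure, with $\Delta(s)=-\frac{s}{s+1}I$. Its state is $\eta=(w,\eta_s)$, and
\begin{equation}\label{eq:wave}
dw+dz=-w\,dt+\sqrt{2\theta}\,de,\qquad d\eta_s=A_s\eta_s\,dt+B_s\,db,\qquad db:=\sqrt\theta\,de-\sqrt2\,w\,dt .
\end{equation}
The set of admissible controls does not depend on $(A_s,B_s)$. Fix an admissible control and a time $\tau\ge\ell$. The first equation in \eqref{eq:wave} shows that $\EE|w(t)|^2$ is bounded. We will find a linear functional of $b$ whose second moment no control can make small.

\emph{Step 2: after time $\tau$.} Eliminating $u$ from \eqref{eq:plant} gives
\[
dx=(A_zx+\bar B_1w)\,dt+\bar B_0\,dv+E\,dz .
\]
By \eqref{eq:wave}, $w\,dt=(\sqrt\theta\,de-db)/\sqrt2$ and $dw+dz=(\sqrt\theta\,de+db)/\sqrt2$. Therefore $\zeta=\Pi x+Jw$ satisfies
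\[
d\zeta=A_+\zeta\,dt+G_-\,db+\sqrt\theta\,G_+\,de+\Pi\bar B_0\,dv,\qquad
G_\pm=\frac{J\pm(\Pi\bar B_1-A_+J)}{\sqrt2}.
\]
For $t>0$, put $p(t)=e^{-A_+^Tt}p_0$ and $a(t)=-G_-^Tp(t)$. Since $\EE|\zeta|^2$ is bounded, $p(t-\tau)^T\zeta(t)\to0$ in mean square. Integrating its differential gives
\[
\int_\tau^\infty a(t-\tau)^Tdb=p_0^T\zeta(\tau)+\Xi^+,\qquad
\Xi^+=\int_\tau^\infty p(t-\tau)^T\big(\sqrt\theta\,G_+\,de+\Pi\bar B_0\,dv\big).
\]
By \eqref{eq:lyap},
\[
G_+G_+^T-G_-G_-^T+\theta^{-1}\Pi\bar B_0\bar B_0^T\Pi^T=-\He\big(A_+(Y_\theta+JJ^T)\big).
\]
The It\^o isometry now yields
\begin{equation}\label{eq:future}
\EE(\Xi^+)^2=\theta\Big(\int_0^\infty|a|^2dt-p_0^TY_\theta p_0-|J^Tp_0|^2\Big).
\end{equation}

\emph{Step 3: before time $\tau$.} On $[-\ell,0]$, put
\[
\bar e=\frac{\dot{\bar w}+\bar w+C_1\dot q}{\sqrt{2\theta}},\qquad a=\sqrt\theta\,\bar e-\sqrt2\,\bar w .
\]
Put $a=0$ for $t<-\ell$, and define
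\[
\Upsilon=\int_{\tau-\ell}^\tau\big(\bar v(t-\tau)^Tdv+\bar e(t-\tau)^Tde\big),\qquad
\Xi^-=\int_{\tau-\ell}^\tau a(t-\tau)^Tdb+p_0^T\zeta(\tau).
\]
Since $\theta|\bar e|^2-|a|^2=2\bar w^T(\dot{\bar w}+C_1\dot q)$, we have
\[
\theta\,\EE\Upsilon^2=\int_{-\ell}^0|a|^2dt+\mathcal S_\theta+|J^Tp_0|^2 .
\]

Suppose first that $u=0$. The function $t\mapsto\EE[(x(t),w(t))\Upsilon]$ vanishes up to time $\tau-\ell$. On $[\tau-\ell,\tau]$ it solves the system equations with $(dv,de)$ replaced by $(\bar v,\bar e)(t-\tau)\,dt$. It therefore equals $(q,\bar w)(t-\tau)$. The trajectory is silent, so $\EE[y^0(t)\Upsilon]=0$ for $t\le\tau$. These variables are jointly Gaussian. Hence $\Upsilon$ is independent of $y^0$ on $[0,\tau]$.

It follows that $\Upsilon$ is independent of any admissible control on $[0,\tau]$. The control changes $(x,w)$ by a causal linear functional of $u$, so it does not change the correlations just computed. Thus
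\[
\EE[\Xi^-\Upsilon]=\int_{-\ell}^0|a|^2dt+p_0^T\Pi q(0)+|J^Tp_0|^2 .
\]
Expanding $\EE(\Xi^--\theta\Upsilon)^2\ge0$ gives
\begin{equation}\label{eq:past}
\EE(\Xi^-)^2\ge\theta\Big(\int_{-\ell}^0|a|^2dt+2p_0^T\Pi q(0)+|J^Tp_0|^2-\mathcal S_\theta\Big).
\end{equation}
The variable $\Xi^+$ has mean zero and is independent of $\Xi^-$. Adding \eqref{eq:future} and \eqref{eq:past}, we obtain
\begin{equation}\label{eq:hot}
\EE\Big(\int_0^\infty a(t-\tau)^Tdb\Big)^2\ge\theta\big(\|a\|_2^2+g\big)
\end{equation}
for every admissible control and every $\tau\ge\ell$.

\emph{Step 4: storing the functional in the structure.} Let $\epsilon>0$. Since $a\in L^1\cap L^2$, there are $h>0$ and a function $a_\epsilon$ supported on $(-\infty,h]$ with the following properties. Both $\|a-a_\epsilon\|_1$ and $\|a-a_\epsilon\|_2$ are at most $\epsilon$, and $a_\epsilon(h-t)$ is a finite sum $\sum_{i\ge1}c_ie^{-it}$ for $t\ge0$. To see this, first approximate $a$ by a continuous function $\tilde a$ with compact support in $(-\infty,h)$. Then approximate $e^t\tilde a(h-t)$ uniformly by a polynomial in $e^{-t}$.

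Write $a_\epsilon(h-t)=B_s^Te^{A_s^Tt}c$, with $(A_s,B_s)$ controllable and $A_s$ Hurwitz. Choose the basis in which the controllability Gramian is $I$. Then $\He(A_s)+B_sB_s^T=0$, and
\[
|c|=\|a_\epsilon\|_2,\qquad c^T\eta_s(\tau+h)=\int_0^\infty a_\epsilon(t-\tau)^Tdb .
\]
Let $\mu=\limsup_t\lambda_{\max}(\EE\,\eta\eta^T)$, which is finite. For any $\phi\in L^1\cap L^2$, the definition of $b$, Minkowski's inequality and the boundedness of $\EE|w|^2$ give
\[
\limsup_{\tau\to\infty}\Big[\EE\Big(\int_0^\infty\phi(t-\tau)^Tdb\Big)^2\Big]^{1/2}\le\sqrt\theta\,\|\phi\|_2+\sqrt{2\mu}\,\|\phi\|_1 .
\]
Take $\phi=a-a_\epsilon$ and use \eqref{eq:hot}. This yields
\[
\sqrt{\theta(\|a\|_2^2+g)}\le\sqrt\mu\,(\|a\|_2+\epsilon)+(\sqrt\theta+\sqrt{2\mu})\,\epsilon .
\]
If $\epsilon$ and $\delta$ are small enough, this inequality fails for all $\mu\le\theta+\delta$. The choices of $\epsilon$, $\delta$ and $(A_s,B_s)$ depend only on $\theta$, $a$ and $g$, and not on the control.
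\end{proof}

\begin{lemma}\label{lem:test}
If $\theta>0$ and $\mathrm P(\theta)$ holds, then every $\theta_2>\theta$ passes the Riccati test.
\end{lemma}

\begin{proof}
Fix $\theta_1\in(\theta,\theta_2)$. Setting $p_0=0$ shows that $\mathcal S_\theta\ge0$. Letting $\ell\to0$ then shows that the form in (i) is non-negative at level $\theta$. At a higher level it can vanish only when $v=0$, $D_{21}w=0$ and $w^TRw=0$. By A4, condition (i) therefore holds at $\theta_1$ and $\theta_2$.

Since $D_{20}$ has full row rank, the silent trajectories are the trajectories of a linear system whose free input ranges over $\ker[\,D_{21}\ \ D_{20}\,]$. This system is controllable. Otherwise, for some $s$ and some $p\neq0$, the functional $p^*((A-sI)q+B_1w+B_0v)$ would vanish on $\mathcal N$, which contradicts A1.

Apply Lemma~\ref{lem:supply} at the levels $\theta_1$ and $\theta_2$. It gives solutions $X_1$ and $X_2$ of \eqref{eq:are}. Because $\mathcal S_\theta\le\mathcal S_{\theta_1}\le\mathcal S_{\theta_2}$, they satisfy $0\le X_1\le X_2$ and
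\begin{equation}\label{eq:weak}
q^TX_2q\ge2p_0^T\Pi q-p_0^TY_\theta p_0\quad\text{for all }q,p_0 .
\end{equation}

\emph{Positivity of $X_2$.} Suppose $X_2q_0=0$. Let $(q,w,v)(t)$, $t\in\mathbb R$, be the trajectory of the minimizing feedback at level $\theta_2$ with $q(0)=q_0$. Along it, $\mathcal D_{\theta_2,X_2}=0$ and $\mathcal D_{\theta_1,X_1}\ge0$. Subtracting gives
\[
\frac d{dt}\,q^T(X_2-X_1)q\ge(\theta_2-\theta_1)|v|^2 .
\]
The differentiated function is non-negative and vanishes at $t=0$. So $v=0$ for $t\le0$, and then for all $t$ by analyticity.

Each point $(q(t),w(t),0)$ minimizes $\mathcal D_{\theta_2,X_2}$ over $\mathcal N$. Put $\lambda=C_1^Tw-X_2q$. The Lagrange conditions in $q$ and $v$ read
\[
A^T\lambda-X_2\dot q+C_2^T\psi=0,\qquad B_0^T\lambda+D_{20}^T\psi=0 ,
\]
and the second determines the multiplier $\psi$ linearly from $\lambda$. Take Laplace transforms and use $X_2q_0=0$:
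\[
(A^T+sI)\hat\lambda-sC_1^T\hat w+C_2^T\hat\psi=0,\qquad B_0^T\hat\lambda+D_{20}^T\hat\psi=0 .
\]
These are identities between rational functions. The matrix in A2 has full row normal rank, so $\hat w=0$. Hence $\dot q=Aq$ and $C_2q=0$, and detectability gives $q(t)\to0$. The minimizing closed loop has no stable eigenvalue, so $q_0=0$.

\emph{Strict coupling.} Now \eqref{eq:weak} gives $Y_\theta\ge\Pi X_2^{-1}\Pi^T$. By \eqref{eq:lyap}, $Y_{\theta_2}-Y_\theta$ is $\theta^{-1}-\theta_2^{-1}$ times the controllability Gramian of $(-A_+,\Pi\bar B_0)$. It is enough to show that this pair is controllable.

Let $r^*A_+=sr^*$ with $\RE s>0$, and let $r^*\Pi\bar B_0=0$. Then the row vector
\[
\begin{bmatrix}r^*\Pi(I-EC_1)&-s\,r^*\Pi E&0\end{bmatrix}
\]
annihilates the matrix in A2, so it is zero. Hence $r^*\Pi=0$ and $r=0$.
\end{proof}

\begin{lemma}\label{lem:build}
If $\theta$ passes the Riccati test, then (a)--(c) are solvable at level $\theta$.
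\end{lemma}

\begin{proof}
Take $X$ from the test. The quadratic form of the matrix in (b) is
\[
-\mathcal D_{\theta,X}(q,w,v)+2(q^TV-w^TC_1B_2D)(C_2q+D_{21}w+D_{20}v).
\]
The form $\mathcal D_{\theta,X}$ is non-negative on $\mathcal N$ and on the subspace $q=0$, $w=0$. Also $D_{20}$ has full row rank and $C_1B_2$ is invertible. Lemma~\ref{lem:proj} therefore gives $V$ and $D$ satisfying (b). The last two block rows and columns of (b) imply
\begin{equation}\label{eq:hf}
\theta^{-1}C_1G_DG_D^TC_1^T\le\He(C_1B_D).
\end{equation}

Next we find $Y>X^{-1}$ with
\begin{equation}\label{eq:zero}
\He(A_zY)+Q_\theta\le0 .
\end{equation}
We have $C_1A_z=0$. By A3, the restriction of $A_z$ to $\ker C_1$ has no imaginary-axis eigenvalue. So there are coordinates $(\Pi x,C_1x,x_-)$ in which $A_z=\diag(A_+,0,A_-)$ with $A_-$ Hurwitz. Index the blocks of $Q=Q_\theta$ by $+,0,-$. Then $Q_{00}=0$, because $C_1\bar B_i=0$.

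Let $W_\pm>0$ solve $\He(A_\pm W_\pm)=\pm I$. Define the symmetric matrix $Y$ by
\[
Y_{++}=Y_\theta-\epsilon W_+,\quad Y_{00}=\kappa I,\quad Y_{--}=\kappa W_-,\quad Y_{\pm0}=-A_\pm^{-1}Q_{\pm0},\quad Y_{+-}=0 .
\]
Then
\[
\He(A_zY)+Q=\begin{bmatrix}-\epsilon I&0&Q_{+-}\\0&0&0\\Q_{-+}&0&Q_{--}-\kappa I\end{bmatrix}.
\]
Choose $\epsilon>0$ so that $Y_{++}>\Pi X^{-1}\Pi^T$. For large $\kappa$, both \eqref{eq:zero} and $Y>X^{-1}$ hold. In particular $\mathbf X>0$, so (c) holds.

Finally, write (a) in the form \eqref{eq:form}. The unknown $U$ enters through $2(B_2^T(p+C_1^Ta))^TUp$. The map $(p,a)\mapsto(B_2^T(p+C_1^Ta),p)$ is onto. On the subspace $p=0$, the form is non-positive by \eqref{eq:hf}. On the subspace $B_2^T(p+C_1^Ta)=0$, we have $a=-E^Tp$, and the form equals $p^T(\He(A_zY)+Q_\theta)p\le0$. Lemma~\ref{lem:proj} gives $U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
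Part 2 is Theorem~\ref{thm:synthesis} with $\theta=\theta_a$.

By Lemma~\ref{lem:build} and Theorem~\ref{thm:synthesis}, no $\theta<\theta^*$ passes the Riccati test. Let $\theta>\theta^*$, and choose $\theta_0\in(\theta^*,\theta)$. At ambient temperature $\theta_0$, the controller of part 2 gives every structure an admissible control that does not heat it. So $\mathrm P(\theta_0)$ holds by Lemma~\ref{lem:heat}, and $\theta$ passes the test by Lemma~\ref{lem:test}. This proves part 1.

Let $0<\theta_a<\theta^*$. If $\mathrm P(\theta_a)$ held, then by Lemma~\ref{lem:test} every level between $\theta_a$ and $\theta^*$ would pass the test. This contradicts part 1. So $\mathrm P(\theta_a)$ fails, and Lemma~\ref{lem:heat} proves part 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gibbs}]
Write $\theta=\theta_a$. Choose a stabilizing $K$ with $\theta(K)<\theta$, and a matrix $F$ with $A+B_2F$ Hurwitz. By A3, $T_2=C_1(sI-A-B_2F)^{-1}B_2$ is invertible on the imaginary axis, and $sT_2(s)\to C_1B_2$ as $s\to\infty$. The rational spectral density $\theta\Psi_T-NN^*$ is non-negative, bounded and $O(\omega^{-2})$. Hence
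\[
T_2^{-1}(\theta\Psi_T-NN^*)T_2^{-*}=W_dW_d^*
\]
for some stable proper $W_d$ \cite{You}.

Let $r$ be the integrated output of $W_d$ driven by independent white noise, and let $dx_d=(A+B_2F)x_d\,dt+B_2\,dr$. Add $Fx_d\,dt+dr$ to $du$, and subtract $C_2x_d\,dt$ from the input of $K$. Then $(x-x_d,x_k)$ obeys the original closed-loop equations. So $T$ is unchanged, and $N$ becomes $N'=[\,N\ \ T_2W_d\,]$. It satisfies $N'N'^*=\theta\Psi_T$.

Take a minimal realization $(A',[\,B'\ \ G'\,],C')$ of $[\,T\ \ N'\,]$, with state $x'$. Let $\theta Y'$ be the Gramian of $(A',G')$. For this realization, the function $H_1$ in \eqref{eq:H1} vanishes. Observability then gives $B'=-A'Y'C'^T$. The range of $Y'$ is $A'$-invariant and contains the ranges of $G'$ and $B'$, so $Y'>0$. Thus $Y'$ solves \eqref{eq:cert} with equality.

Form $Y_S$ and $\mathbf M=\mathbf{AY}$ for this realization as in \eqref{eq:total}, and put
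\[
\mathcal V(x',\eta)=\tfrac12x'^TY_S^{-1}x'+\mathcal H(\eta).
\]
The nonlinear interconnection has drift $\mathbf M\nabla\mathcal V$ and constant noise intensity $-\theta\He(\mathbf M)$. Direct differentiation shows that $\exp(-\mathcal V/\theta)$ solves its stationary Fokker--Planck equation. The drift is globally Lipschitz, so this density, once normalized, is invariant \cite{Ech}. Its $\eta$-marginal is the Gibbs density.

Integration by parts and the bound on the Hessian show that $w$ has finite variance. The remaining plant and controller states are outputs of a stable linear system driven by $w$ and the noise, so they have stationary versions as well.
\end{proof}

\begin{thebibliography}{99}
\bibitem{PL} I. R. Petersen and A. Lanzon, ``Feedback control of negative-imaginary systems,'' \emph{IEEE Control Syst. Mag.}, vol.~30, 2010.
\bibitem{LP} A. Lanzon and I. R. Petersen, ``Stability robustness of a feedback interconnection of systems with negative imaginary frequency response,'' \emph{IEEE Trans. Autom. Control}, vol.~53, 2008.
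\bibitem{LC} A. Lanzon and H.-J. Chen, ``Feedback stability of negative imaginary systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.
\bibitem{KZL} S. Z. Khong, D. Zhao, and A. Lanzon, ``Converse negative imaginary theorems,'' arXiv:2306.02016.
\bibitem{MKPL} M. A. Mabrok, A. G. Kallapur, I. R. Petersen, and A. Lanzon, ``A generalized negative imaginary lemma and Riccati-based static state-feedback negative imaginary synthesis,'' \emph{Syst. Control Lett.}, vol.~77, 2015.
\bibitem{SPV} K. Shi, I. R. Petersen, and I. G. Vladimirov, ``Necessary and sufficient conditions for state feedback equivalence to negative imaginary systems,'' arXiv:2109.11273.
\bibitem{XLP} J. Xiong, J. Lam, and I. R. Petersen, ``Output feedback negative imaginary synthesis under structural constraints,'' \emph{Automatica}, vol.~71, 2016.
\bibitem{SL} G. Salcan-Reyes and A. Lanzon, ``Negative imaginary synthesis via dynamic output feedback and static state feedback: A Riccati approach,'' \emph{Automatica}, vol.~104, 2019.
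\bibitem{DP} J. Dannatt and I. R. Petersen, ``Output feedback controller synthesis for negative imaginary systems,'' arXiv:1903.11711.
\bibitem{SLPP} Z. Song, A. Lanzon, S. Patra, and I. R. Petersen, ``Robust performance analysis for uncertain negative-imaginary systems,'' \emph{Int. J. Robust Nonlinear Control}, vol.~22, 2012.
\bibitem{VP} I. G. Vladimirov and I. R. Petersen, ``Dissipative linear stochastic Hamiltonian systems,'' arXiv:1806.10926.
\bibitem{MH} D. G. MacMartin and S. R. Hall, ``Control of uncertain structures using an $H_\infty$ power flow approach,'' \emph{J. Guid. Control Dyn.}, vol.~14, 1991.
\bibitem{HA} H. A. Haus and R. B. Adler, \emph{Circuit Theory of Linear Noisy Networks}. Wiley, 1959.
\bibitem{BW} R. W. Brockett and J. C. Willems, ``Stochastic control and the second law of thermodynamics,'' in \emph{Proc. IEEE Conf. Decision and Control}, 1978.
\bibitem{SDD} H. Sandberg, J.-C. Delvenne, and J. C. Doyle, ``On lossless approximations, the fluctuation-dissipation theorem, and limitations of measurements,'' \emph{IEEE Trans. Autom. Control}, vol.~56, 2011.
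\bibitem{SGC} C. Scherer, P. Gahinet, and M. Chilali, ``Multiobjective output-feedback control via LMI optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~42, 1997.
\bibitem{Arv} W. Arveson, ``Interpolation problems in nest algebras,'' \emph{J. Funct. Anal.}, vol.~20, 1975.
\bibitem{KP} P. P. Khargonekar and K. Poolla, ``Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers,'' \emph{Syst. Control Lett.}, vol.~6, 1986.
\bibitem{Wil} J. C. Willems, ``Least squares stationary optimal control and the algebraic Riccati equation,'' \emph{IEEE Trans. Autom. Control}, vol.~16, 1971.
\bibitem{MHESH} T. J. Meijer, T. Holicki, S. van den Eijnden, C. W. Scherer, and W. P. M. H. Heemels, ``The non-strict projection lemma,'' \emph{IEEE Trans. Autom. Control}, vol.~69, 2024.
\bibitem{CALM} D. J. Clements, B. D. O. Anderson, A. J. Laub, and J. B. Matson, ``Spectral factorization with imaginary-axis zeros,'' \emph{Linear Algebra Appl.}, vol.~250, 1997.
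\bibitem{You} D. C. Youla, ``On the factorization of rational matrices,'' \emph{IRE Trans. Inf. Theory}, vol.~7, 1961.
\bibitem{Ech} P. Echeverr\'ia, ``A criterion for invariant measures of Markov processes,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~61, 1982.
\end{thebibliography}

\end{document}
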